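\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Maskin without Lotteries:\\ Finite Deterministic Mechanisms with Small Transfers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kunimoto, Sun, and Xiong (2022) achieve exact mixed-strategy Nash implementation by finite mechanisms, and they use lotteries to make the transfers small. We determine when the lotteries can be removed while the transfers stay small. We consider finite quasilinear environments with complete information, and social choice functions that select pure alternatives. With three or more agents, such a function is implementable by a finite deterministic mechanism with arbitrarily small off-equilibrium transfers if and only if it is almost monotonic in the sense of Sanver (2006). With two agents, an intersection property must be added. For every other function we compute the infimum of the transfers needed. These results require a pure-strategy equilibrium at each state. Without that requirement, deterministic and stochastic mechanisms have the same infimum. The key tool is a coin, tossed jointly by two agents, which an arbitrarily small side bet makes fair in every Nash equilibrium, whatever the stakes.
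\end{abstract}

\section{Introduction}

A designer wishes to choose an alternative as a function of preferences which the agents know and she does not. To implement this social choice function (SCF), she needs a game in which every equilibrium, pure or mixed, produces the right alternative. Jackson (1992) shows that a finite game cannot always do so, even if the SCF satisfies the monotonicity condition of Maskin (1999). Chen, Kunimoto, Sun, and Xiong (2022), henceforth CKSX, overcome the difficulty with two instruments, lotteries and off-equilibrium transfers. Given both, monotonicity suffices. With three or more agents and a stronger form of monotonicity, their transfers can be made arbitrarily small.

We ask whether the lotteries can be removed while the transfers stay small. There is good reason to expect that they cannot. In CKSX, as in Abreu and Matsushima (1992, 1994), a small fine works because lotteries cut the decision into many pieces, each worth less than the fine. In a deterministic mechanism, a message that changes the alternative changes it entirely. Nor can the designer simply ask the agents to randomize for her. Agents who both prefer heads can rig the usual jointly controlled coin, and a small fine will not deter them.

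Nevertheless, our main result (Theorem \ref{main}) is positive. The setting is finite and quasilinear, and SCFs select pure alternatives. With three or more agents, an SCF is implementable by a finite deterministic mechanism with arbitrarily small transfers if and only if it is \emph{almost monotonic}. This ordinal condition is slightly weaker than Maskin's original one. Hence every SCF that satisfies Maskin's condition can be implemented with finitely many messages, no lotteries, and transfers of less than a penny, none of which is paid in any equilibrium. With two agents, the characterization also includes an intersection property.

The proof rests on a new way to toss a coin. Two agents each name a number modulo four. The sum determines both the face of the coin and the winner of a side bet. However small the bet, and however much either agent cares about the face, the coin is fair in every Nash equilibrium. Such coins can replace any random device with dyadic probabilities without changing the equilibrium outcomes. We then construct a mechanism in which the coins are never tossed in equilibrium and no single agent gains by rigging them.

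We give three extensions. First, we compute for every SCF the infimum of the transfers that a finite deterministic mechanism needs (Theorem \ref{size}). The infimum can be positive for an SCF covered by the small-transfer theorem of CKSX, so their lotteries cannot always be removed. Second, we trace this gap to one clause in the definition of implementation, the existence of a pure-strategy equilibrium. Once the clause is dropped, lotteries do not lower the infimum at all (Theorem \ref{weak}). Third, a single mechanism works for all bounded cardinal representations in which strict preferences have a given minimum strength (Proposition \ref{ordinal}).

Section \ref{lit} discusses earlier work and Section \ref{pre} sets up the model. Section \ref{mainsec} proves the main result, Section \ref{ext} presents the extensions, and Section \ref{conc} concludes. The remaining proofs are in the appendix.

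\section{Related Literature}\label{lit}

The closest paper is CKSX. Their Theorem 3 gives a sufficient condition for implementation with lotteries and arbitrarily small transfers when there are at least three agents.\footnote{Theorem numbers refer to the October 2021 arXiv version of CKSX. Unlike us, they also allow the SCF itself to select lotteries.} They cover two agents when some alternative is worst for both at every state. We borrow their cross-checking of type reports against reports of the type profile, and the first two steps of our proof adapt theirs. The dictator lotteries, the rounds of voting, and the fine on the first deviant voter come from Abreu and Matsushima (1992, 1994). Related constructions also rely on lotteries. Banerjee, Chen, and Sun (2025) obtain implementation in correlated equilibrium with lotteries and large transfers. In a model with evidence, Banerjee, Chen, and Sun (2021) obtain small transfers provided that the designer can randomize.

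Almost monotonicity is due to Sanver (2006), who shows that it characterizes Nash implementation by awards in the classical, pure-strategy theory. The idea that a small award can induce an indifferent agent to challenge a false report is his. We show that his condition remains sufficient when the mechanism must be finite and all mixed equilibria count. Intersection conditions for two agents go back to Moore and Repullo (1990) and Dutta and Sen (1991). Mezzetti and Renou (2012) propose dropping the requirement of a pure-strategy equilibrium.

Jointly controlled lotteries are due to Aumann, Maschler, and Stearns (1995). Walsh (2023) uses them to derandomize mechanisms, and notes that they have pure equilibria when the agents want the same outcome. Full implementation must exclude such equilibria. Our coin does so with a cycle of best replies, an idea suggested by the $3\times3$ game of Shapley (1964). Chen, He, Li, and Sun (2019) derandomize mechanisms by using atomless private information, which is absent here, and their result concerns partial implementation.

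\section{Preliminaries}\label{pre}

\subsection{Environment}

There are $I\geq2$ agents, a finite set $A$ of alternatives, and a finite set $\Theta$ of states. The state is common knowledge among the agents. An \emph{allocation} is a pair $x=(\ell,\pi)\in X\equiv\Delta(A)\times\mathbb{R}^I$ of a lottery and a vector of payments to the agents. At state $\theta$, it gives agent $i$ the utility
\[
u_i(x,\theta)=v_i(\ell,\theta)+\pi_i ,
\]
where $v_i(\cdot,\theta)$ is an expected utility function. We identify $a\in A$ with the allocation that selects $a$ for sure and makes no payments.

Fix $a_0\in A$ and normalize $v_i(a_0,\theta)=0$. Agent $i$'s \emph{type} at $\theta$ is the function $\theta_i=v_i(\cdot,\theta)$, and $\Theta_i$ is his set of types. Distinct states have distinct type profiles, so that $\Theta\subseteq\prod_i\Theta_i$. An SCF is a map $f:\Theta\to A$. We assume neither a conflict of interest nor a bad alternative.

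\subsection{Mechanism and Solution}

A \emph{mechanism} consists of finite message sets $M_i$, an outcome function $g:M\to\Delta(A)$, and transfer rules $\tau_i:M\to\mathbb{R}$, where $M=\prod_iM_i$. Thus all mechanisms in this paper are finite. A mechanism is \emph{deterministic} if $g(M)\subseteq A$. Its transfers are \emph{bounded by} $\bar\tau$ if $|\tau_i(m)|\leq\bar\tau$ for all $i$ and $m$. All payments count towards this bound.

\begin{definition}\label{impl}
A mechanism \textbf{implements} $f$ if, at every state $\theta$, (i) it has a pure-strategy Nash equilibrium; and (ii) every message profile $m$ in the support of any mixed-strategy Nash equilibrium satisfies $g(m)=f(\theta)$ and $\tau_i(m)=0$ for all $i$. It \textbf{weakly implements} $f$ if (ii) holds at every state.
\end{definition}

The first notion is that of CKSX. Under the second, an equilibrium still exists by Nash's theorem. The phrase \emph{with arbitrarily small transfers} means that, for every $\bar\tau>0$, there is a mechanism of the stated kind with transfers bounded by $\bar\tau$.

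\subsection{Monotonicity and Intersection}

Given an ordered pair of states $(\tilde\theta,\theta)$, an agent $i$, and an alternative $a$, write
\begin{equation}\label{gain}
\tilde w=v_i(a,\tilde\theta)-v_i(f(\tilde\theta),\tilde\theta),\qquad
w=v_i(a,\theta)-v_i(f(\tilde\theta),\theta).
\end{equation}
These are agent $i$'s gains, at the two states, from replacing $f(\tilde\theta)$ by $a$. Call $(i,a)$ a \emph{witness} for $(\tilde\theta,\theta)$ if $\tilde w<w$.

\begin{definition}
An SCF $f$ is \textbf{Maskin monotonic on $X$} if every pair $(\tilde\theta,\theta)$ with $f(\tilde\theta)\neq f(\theta)$ has a witness. It is \textbf{almost monotonic} if every such pair has a witness with $\tilde w\leq0\leq w$.
\end{definition}

The first condition is the one in CKSX. They ask for an agent $i$ and an allocation $x$ with $u_i(x,\tilde\theta)\leq u_i(f(\tilde\theta),\tilde\theta)$ and $u_i(x,\theta)>u_i(f(\tilde\theta),\theta)$. Subtracting these inequalities yields a witness in the support of $x$. Conversely, a witness together with the payment $-\tilde w$ yields such an $x$.

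The second condition depends only on the agents' rankings of $A$. It is implied by Maskin's original condition, which asks for $\tilde w\leq0<w$.

\begin{definition}
Let $I=2$. An SCF $f$ has the \textbf{intersection property} if, for all $\theta,\theta'\in\Theta$, some $a\in A$ satisfies $v_1(a,\theta)\leq v_1(f(\theta),\theta)$ and $v_2(a,\theta')\leq v_2(f(\theta'),\theta')$.
\end{definition}

\section{Main Result}\label{mainsec}

\begin{theorem}\label{main}
An SCF $f:\Theta\to A$ is implementable by a finite deterministic mechanism with arbitrarily small transfers if and only if it is almost monotonic and, in case $I=2$, has the intersection property.
\end{theorem}

Section \ref{coinsec} shows how two agents can replace a random device. Section \ref{testsec} reduces the theorem to a proposition about test allocations. Section \ref{mech} constructs a mechanism, and Section \ref{proofsec} uses it to prove the proposition. Section \ref{jackson} shows that the transfers cannot be removed altogether.

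\subsection{Replacing a Random Device}\label{coinsec}

Agents 1 and 2 simultaneously name numbers $c_1,c_2\in\mathbb{Z}_4$. The sum $s=c_1+c_2$ modulo 4 determines the face $H(s)$ of a coin and the result $K(s)$ of a bet:
\[
\begin{array}{c|rrrr}
s&0&1&2&3\\ \hline
H(s)&1&1&-1&-1\\
K(s)&-1&1&1&-1
\end{array}
\]

\begin{lemma}\label{coin}
Let $D_1,D_2\in\mathbb{R}$ and $\delta>0$. In every Nash equilibrium of the game with payoffs
\[
\phi_1(s)=D_1H(s)+\delta K(s),\qquad\phi_2(s)=D_2H(s)-\delta K(s),
\]
we have $\mathbb{E}[H(s)]=\mathbb{E}[K(s)]=0$.
\end{lemma}

To see the idea, suppose that both agents strongly prefer $H=1$. Two sums give this face, and the loser of the bet can always switch to the other one. The agents therefore chase each other around $\mathbb{Z}_4$. The proof, in Appendix \ref{appcoin}, shows that mixing ends the chase only when it makes the coin fair.

Now consider a mechanism $\mathcal{M}$ that draws $\omega$ uniformly from $\{-1,1\}^n$ and then selects the allocation $G(m,\omega)\in X$. That is, $(g(m),\tau(m))$ is the average of $G(m,\omega)$ over $\omega$. Let $Z\subseteq M_1\times M_2$ be a set such that $G(m,\omega)$ does not depend on $\omega$ when $(m_1,m_2)\notin Z$. Given $\delta>0$, we define a mechanism $\mathcal{M}^\delta$ in which agents 1 and 2 generate $\omega$.

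A \emph{history} of length $k\leq n$ is a pair $(m_1,m_2)\in Z$ followed by $k$ pairs of numbers in $\mathbb{Z}_4$. A \emph{plan} assigns a number in $\mathbb{Z}_4$ to each history of length less than $n$. In $\mathcal{M}^\delta$, every agent sends a message from $M_i$, and agents 1 and 2 each attach a plan.
\begin{itemize}
\item If $(m_1,m_2)\notin Z$, the plans are ignored and the allocation is as in $\mathcal{M}$.
\item If $(m_1,m_2)\in Z$, the plans successively generate $n$ pairs of numbers, with sums $s^1,\dots,s^n$. The allocation is $G(m,\omega)$ with $\omega_k=H(s^k)$. In addition, agent 2 pays $\frac{\delta}{n}\sum_kK(s^k)$ to agent 1.
\end{itemize}
The bets change each transfer by at most $\delta$. The \emph{projection} of a strategy profile in $\mathcal{M}^\delta$ is obtained by forgetting the plans.

\begin{lemma}\label{derand}
At every state, the Nash equilibria of $\mathcal{M}$ are exactly the projections of the Nash equilibria of $\mathcal{M}^\delta$. An equilibrium of $\mathcal{M}^\delta$ and its projection yield the same distribution over alternatives and the same expected transfers.
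\end{lemma}

The proof is in Appendix \ref{appderand}. Any two agents can take the roles of agents 1 and 2. The construction uses no information about preferences. With $Z=M_1\times M_2$, it turns any mechanism whose probabilities are dyadic rationals into a deterministic one. In that form, however, it destroys pure equilibria and makes transfers in equilibrium. The mechanism of Section \ref{mech} is designed to avoid both problems.

\subsection{Systems of Tests}\label{testsec}

A \emph{system of tests} for $f$ is a family of finite sets $B_i(\theta)\subseteq X$, one for each agent and state, such that:
\begin{enumerate}
\item[(B1)] $u_i(x,\theta)\leq u_i(f(\theta),\theta)$ for every $x\in B_i(\theta)$;
\item[(B2)] if $f(\tilde\theta)\neq f(\theta)$, then $u_i(x,\theta)>u_i(f(\tilde\theta),\theta)$ for some $i$ and $x\in B_i(\tilde\theta)$;
\item[(B3)] if $I=2$, then $B_1(\theta)\cap B_2(\theta')\neq\varnothing$ for all $\theta,\theta'$.
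\end{enumerate}
Its \emph{size} $\|B\|$ is the largest absolute payment in any of its tests, or zero if it has none. The system is \emph{deterministic} if all its lotteries are degenerate.

\begin{lemma}\label{nec}
If a mechanism with transfers bounded by $\bar\tau$ weakly implements $f$, then $f$ has a system of tests of size at most $\bar\tau$. If the mechanism is deterministic and implements $f$, the system can be chosen deterministic.
\end{lemma}

\begin{proof}
Choose an equilibrium $\sigma^\theta$ at each state, and choose it pure in the second case. Let $B_i(\theta)$ consist of the expected allocations that result when agent $i$ plays, against $\sigma^\theta_{-i}$, a pure message or one of the strategies $\sigma_i^{\theta'}$. Since $\sigma^\theta$ is an equilibrium that yields $f(\theta)$ without transfers, (B1) holds. If $f(\tilde\theta)\neq f(\theta)$, then $\sigma^{\tilde\theta}$ is not an equilibrium at $\theta$, which gives (B2). If $I=2$, the allocation from $(\sigma_1^{\theta'},\sigma_2^\theta)$ gives (B3).
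\end{proof}

\begin{proposition}\label{suff}
Let $B$ be a system of tests for $f$, and let $\bar\tau>\|B\|$. With transfers bounded by $\bar\tau$:
\begin{enumerate}
\item[(a)] some mechanism implements $f$;
\item[(b)] if $B$ is deterministic, some deterministic mechanism implements $f$;
\item[(c)] some deterministic mechanism weakly implements $f$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}, given Proposition \ref{suff}]
By Lemma \ref{nec} and part (b), we need only decide when deterministic systems of arbitrarily small size exist. Each instance of (B2) or (B3) can be met by a separate test. A test $(a,\pi)\in B_i(\tilde\theta)$ satisfies (B1) and meets (B2) for $(\tilde\theta,\theta)$ if and only if
\begin{equation}\label{interval}
-w<\pi_i\leq-\tilde w .
\end{equation}
This interval contains points arbitrarily close to zero if and only if $\tilde w<w$ and $\tilde w\leq0\leq w$. A test $(a,\pi)$ can be placed in $B_1(\theta)\cap B_2(\theta')$ consistently with (B1) if and only if
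\begin{equation}\label{cross}
\pi_1\leq v_1(f(\theta),\theta)-v_1(a,\theta)\quad\text{and}\quad
\pi_2\leq v_2(f(\theta'),\theta')-v_2(a,\theta').
\end{equation}
This allows arbitrarily small payments if and only if both right-hand sides are nonnegative. Since there are finitely many agents and alternatives, the theorem follows.
\end{proof}

\subsection{The Mechanism}\label{mech}

We first build a mechanism $\mathcal{M}$ with lotteries, to which Lemma \ref{derand} will be applied.

We may assume that all probabilities in the tests are dyadic. If they are not, take a small $\zeta>0$. Replace each lottery by a dyadic one that changes every utility by at most $\zeta$, and lower all payments by $\zeta$. For small $\zeta$ this preserves (B1)--(B3) and $\|B\|<\bar\tau$. Now fix $\gamma>0$ with
\begin{equation}\label{budget}
\|B\|+(2I+3)\gamma\leq\bar\tau .
\end{equation}

\subsubsection{Dictator Lottery}

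Let $P$ be a finite set of prices that contains a point strictly between any two distinct values $\theta_i(a)$ and $\theta_i'(a)$. For a type profile $t$, let the allocation $y(t)$ select each $a\neq a_0$ with probability $2^{-L}\sum_i|\{p\in P:p<t_i(a)\}|$, and $a_0$ otherwise. It charges agent $i$ the amount $2^{-L}\sum_{a\neq a_0}\sum_{p\in P:\,p<t_i(a)}p$. Take the integer $L$ so large that this is a lottery and every charge is at most $\gamma$ in absolute value.

Up to a term that does not depend on $t_i$,
\[
u_i(y(t),\theta)=2^{-L}\sum_{a\neq a_0}\ \sum_{p\in P:\,p<t_i(a)}(\theta_i(a)-p).
\]
The report $t_i=\theta_i$ collects exactly the positive terms. Any other report omits a positive term or includes a negative one. Hence
\begin{equation}\label{dict}
u_i(y(\theta_i,t_{-i}),\theta)>u_i(y(t_i,t_{-i}),\theta)\quad\text{for all }t_i\neq\theta_i\text{ and all }t_{-i}.
\end{equation}

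\subsubsection{Constants}

Let $\eta>0$ exceed every utility difference, for any agent at any state, among the alternatives, the tests, and the allocations $y(t)$. Let $\rho>0$ be a lower bound on those differences $u_i(x,\theta)-u_i(f(\tilde\theta),\theta)$, with $x\in B_i(\tilde\theta)$, that are positive. Choose in turn a power of two $N$, numbers $\lambda\in(0,1/4)$ and $\kappa,\chi>0$, and a dyadic $\varepsilon\in(0,1)$ such that
\begin{equation}\label{const}
\begin{gathered}
\eta/N<\gamma/4,\qquad(1-4\lambda)\rho-4\lambda\eta>\rho/2,\\
\kappa<\rho/4,\qquad(N+2)\kappa<\gamma/2,\qquad\chi=\lambda\kappa/3,\qquad2\varepsilon\eta<\chi .
\end{gathered}
\end{equation}

\subsubsection{Message Space}

Call agents 1 and 2 the \emph{stewards}. For a steward $i$, let $i'$ denote the other one. The \emph{voters} are the stewards and, if $I\geq3$, agent 3.
\begin{itemize}
\item Every agent $i$ reports a type $t_i\in\Theta_i$. He may also \emph{challenge} one state $\tilde\theta$, by naming it together with a test $x\in B_i(\tilde\theta)$.
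\item Every voter $i$ also casts votes $q_i^1,\dots,q_i^N\in\Theta$, one for each of $N$ rounds.
\item Every steward $i$ also reports a type profile $r_i=(r_{i,j})_j\in\prod_j\Theta_j$, an \emph{alarm} $\alpha_i\in\{0,1\}$, and a \emph{consent} $\beta_i\in\{0,1\}$.
\end{itemize}
A steward's message is \emph{calm at} $\tilde\theta\in\Theta$ if $r_i=q_i^1=\dots=q_i^N=\tilde\theta$ and $\alpha_i=0$. Let $Z$ be the set of pairs $(m_1,m_2)$ that are not both calm at the same state. We also write $Z$ for the event $(m_1,m_2)\in Z$.

\subsubsection{Allocation Rule}

Each round $k$ proposes an allocation $x^k(m)$. If $I=2$ and $q_1^k\neq q_2^k$, it proposes a fixed element of $B_1(q_2^k)\cap B_2(q_1^k)$, which we call a \emph{disagreement allocation}. In all other cases the round \emph{elects} a state, namely $q_1^k$ if $q_1^k=q_2^k$, and $q_3^k$ otherwise. Thus any state with two votes is elected. If nobody challenges the elected state $\hat\theta$, the round proposes $f(\hat\theta)$. Otherwise it proposes the test named by the lowest-indexed challenger of $\hat\theta$.

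An \emph{audit is open} if $Z$ occurs and $\beta_1=\beta_2=1$. In that case the mechanism selects $y(t)$ with probability $\varepsilon$. With the remaining probability, and for sure if no audit is open, it selects $x^k(m)$ for a uniformly drawn round $k$. Outside $Z$, all rounds propose the same allocation.

\subsubsection{Transfer Rule}

Besides the payment in the selected allocation, agent $i$ receives the sum $T_i(m)$ of the following terms.
\begin{enumerate}
\item[(T1)] A steward $i$ receives
\[
\gamma\sum_{j\neq i}\big(\one[r_{i,j}=t_j]-\one[r_{i',j}=t_j]\big)-\gamma\,\one[r_{i,i}\neq r_{i',i}].
\]
\item[(T2)] Call a vote \emph{deviant} if it differs from $r_1$. A voter pays $\kappa$ for each of his deviant votes. He pays a further $\gamma/4$ if his vote is deviant in the first round that contains a deviant vote.
\item[(T3)] An agent who challenges pays $\kappa$.
\item[(T4)] Say that an agent \emph{dissents} if he challenges or casts a deviant vote. Let $E_i$ be the event that some agent other than $i$ dissents. A steward $i$ receives $\kappa\alpha_i(\one[E_i]-\lambda)$.
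\item[(T5)] A steward $i$ receives $\chi\beta_i\one[Z]$.
\end{enumerate}
Term (T1) is at most $I\gamma$ in absolute value, and by (\ref{const}) the others together are less than $\gamma$. Hence every realized transfer is at most $\|B\|+(I+2)\gamma$ in absolute value.

The alarm and the consent prepare the mechanism for Lemma \ref{derand}. The alarm allows dissent by any agent to open an audit, although $Z$ depends only on the stewards' messages. The consent prevents a steward from opening an audit alone and then rigging the coins.

\subsection{Proof of Proposition \ref{suff}}\label{proofsec}

Fix the true state $\theta$. Agent $i$'s payoff in $\mathcal{M}$ is $S_i+R_i+T_i$, where
\[
S_i(m)=\frac1N\sum_{k=1}^Nu_i(x^k(m),\theta),\qquad
R_i(m)=\varepsilon\,\one[\text{an audit is open}]\,\big(u_i(y(t),\theta)-S_i(m)\big).
\]
We call $R_i$ and (T5) the \emph{minor terms}. Since $|R_i|\leq\varepsilon\eta$, any change of message alters their sum by less than $2\chi$, and $2\chi<\lambda\kappa<\kappa$.

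In Steps 1--3, fix a mixed-strategy Nash equilibrium $\sigma$ of $\mathcal{M}$. A message is \emph{used} if it has positive probability under $\sigma$, and \emph{always} means with probability one. Step 4 exhibits a pure equilibrium, and Step 5 removes the lotteries.

\subsubsection*{Step 1: Eliciting Types}

Call a used message of agent $i$ \emph{exposed} if $Z$ has positive probability when it is played against $\sigma_{-i}$.

\begin{claim}\label{c1}
Every exposed message of agent $i$ has $t_i=\theta_i$.
\end{claim}

\begin{proof}
Suppose that a steward changes $\beta_i$ from 0 to 1. This has no effect outside $Z$, and it gains at least $\chi-\varepsilon\eta>0$ in $Z$. Hence his exposed messages have $\beta_i=1$. If a pair of used messages lies in $Z$, both are exposed. An audit is therefore always open when $Z$ occurs.

For any agent $i$, the report $t_i$ affects his payoff only through $y(t)$. Under an exposed message, $y(t)$ is selected with positive probability. The claim follows from (\ref{dict}).
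\end{proof}

\begin{claim}\label{c2}
Let $i$ be a steward. (a) If $j\neq i$ and always $t_j=\theta_j$, then always $r_{i,j}=\theta_j$. (b) If $r_{i',i}$ always takes the same value, then $r_{i,i}$ always takes that value.
\end{claim}

\begin{proof}
In either case, correcting the offending coordinate of $r_i$ gains $\gamma$ in (T1). It leaves $S_i$ and (T3) unchanged. It loses at most $\gamma/4+N\kappa$ in (T2), at most $\kappa$ in (T4), and less than $\kappa$ in the minor terms. By (\ref{const}), the correction is profitable.
\end{proof}

\subsubsection*{Step 2: Agreement on a State}

\begin{claim}\label{c3}
There is a state $\tilde\theta$ such that always $r_1=r_2=\tilde\theta$. Moreover, either $\tilde\theta=\theta$ or each steward uses some message with $\alpha_i=0$.
\end{claim}

\begin{proof}
Suppose first that all used messages of both stewards are exposed. Then $Z$ has positive probability, so all used messages of the other agents are exposed too. By Claim \ref{c1}, all type reports are truthful. Parts (a) and then (b) of Claim \ref{c2} give $r_1=r_2=\theta$.

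Otherwise, some steward $i$ uses a message $m_i$ that is not exposed. Then $m_i$ and all used messages of $i'$ are calm at one state $\tilde\theta$, and in particular contain no alarm. If all used messages of $i$ are calm at $\tilde\theta$, we are done. If not, every used message of every agent $j\neq i$ is exposed, so always $t_j=\theta_j$. By Claim \ref{c2}, each coordinate of $r_i$ then always takes the same value. Since $r_i=\tilde\theta$ in $m_i$, we always have $r_i=\tilde\theta$.
\end{proof}

\subsubsection*{Step 3: No Dissent}

\begin{claim}\label{c4}
For every agent $j$ and every $x\in B_j(\tilde\theta)$, we have $u_j(x,\theta)\leq u_j(f(\tilde\theta),\theta)$.
\end{claim}

\begin{proof}
If $\tilde\theta=\theta$, this is (B1). Otherwise each steward $i$ uses a message without an alarm. Since always $r_1=\tilde\theta$, the probability of $E_i$ is the same under all his used messages. Raising the alarm would gain $\kappa(\Pr(E_i)-\lambda)$ in (T4), lose less than $\lambda\kappa$ in the minor terms, and affect nothing else. Thus $\Pr(E_i)<2\lambda$. The probability that anyone dissents is therefore $\Pr(E_1\cup E_2)<4\lambda<1$.

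Suppose that the claim fails for $j$ and $x$. Agent $j$ uses some message in which he does not dissent. Let him add the challenge $(\tilde\theta,x)$ to it. If no other agent dissents, every round switches from $f(\tilde\theta)$ to $x$, and $S_j$ rises by at least $\rho$. Otherwise $S_j$ falls by at most $\eta$. The only other effects are the fee (T3) and the minor terms. His expected gain exceeds $(1-4\lambda)\rho-4\lambda\eta-2\kappa>0$, a contradiction.
\end{proof}

\begin{claim}\label{c5}
No agent ever dissents, and no steward ever raises an alarm.
\end{claim}

\begin{proof}
\emph{Challenges of $\tilde\theta$.} Suppose that some used message challenges $\tilde\theta$, and let $j$ be the highest-indexed agent with such a message. Let him withdraw the challenge. This changes a round's proposal only if the round elects $\tilde\theta$ and $j$ is its only challenger. The proposal then becomes $f(\tilde\theta)$, which he weakly prefers by Claim \ref{c4}. He also saves $\kappa$, which outweighs the minor terms. Hence nobody challenges $\tilde\theta$.

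\emph{Votes.} Suppose that some used message contains a deviant vote. Let $k$ be the earliest round in which this happens, and let voter $i$ use a message with $q_i^k\neq\tilde\theta$. Let him change that vote to $\tilde\theta$. Only $S_i$, (T2), and the minor terms are affected. Fix used messages of the others. There are two cases.
\begin{itemize}
\item Another vote in round $k$ is deviant. Then he saves $\gamma/4+\kappa$ in (T2), while $S_i$ falls by at most $\eta/N<\gamma/4$.
\item No other vote in round $k$ is deviant. He was already paying the fine $\gamma/4$, so he saves at least $\kappa$ in (T2). The round now proposes $f(\tilde\theta)$. Before the change it proposed $f(\tilde\theta)$ if $I\geq3$, and an element of $B_i(\tilde\theta)$ if $I=2$. By Claim \ref{c4}, $S_i$ does not fall.
\end{itemize}
In both cases he gains at least $\kappa$ apart from the minor terms, a contradiction. Hence all votes are always $\tilde\theta$.

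\emph{Other challenges and alarms.} No state other than $\tilde\theta$ is ever elected. Withdrawing a challenge of such a state therefore saves $\kappa$ at no cost, so nobody dissents. Then $\Pr(E_i)=0$, and switching off an alarm saves $\lambda\kappa$, which outweighs the minor terms.
\end{proof}

By Claims \ref{c3} and \ref{c5}, both stewards are always calm at $\tilde\theta$ and nobody dissents. Thus $Z$ never occurs, the allocation is $f(\tilde\theta)$, and (T1)--(T5) all vanish. By Claim \ref{c4} and (B2), $f(\tilde\theta)=f(\theta)$. Hence $\mathcal{M}$ weakly implements $f$.

\subsubsection*{Step 4: A Pure Equilibrium}

Let $m^*$ be the profile in which all type reports are truthful, all votes and profile reports equal $\theta$, nobody challenges, and $\alpha_i=\beta_i=0$ for both stewards. It yields $f(\theta)$ without transfers. Consider a unilateral deviation by agent $i$.

No audit is open, because at least one steward withholds consent. Each round either elects $\theta$ or proposes a disagreement allocation in $B_i(\theta)$. So \emph{every} round proposes $f(\theta)$ or an element of $B_i(\theta)$. By (B1), none of these is better for $i$ than $f(\theta)$.

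If the deviation stays outside $Z$, then (T1), (T4), and (T5) vanish, so $T_i\leq0$. If it leads into $Z$, then $i$ is a steward, and
\begin{equation}\label{slack}
T_i\leq-2\chi .
\end{equation}
Indeed, if $r_i\neq\theta$, then (T1) is at most $-\gamma$, so $T_i\leq-\gamma+\kappa+\chi\leq-2\chi$. If $r_i=\theta$, then $E_i$ does not occur, and he must cast a deviant vote or raise the alarm. In that case $T_i\leq-\lambda\kappa+\chi=-2\chi$. Hence $m^*$ is an equilibrium, which proves part (a).

\subsubsection*{Step 5: Removing the Lotteries}

All probabilities in $\mathcal{M}$ are dyadic. A finite string $\omega$ of fair bits can therefore decide whether $y(t)$ is selected, draw the round, and resolve the lotteries in $y(t)$ and in the disagreement allocations. Let $G(m,\omega)$ be the resulting allocation, including the transfers $T_i(m)$. Lotteries in the tests named by challengers are left unresolved. Then $G(m,\omega)$ does not depend on $\omega$ outside $Z$.

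Form $\mathcal{M}^\delta$ with $\delta=\chi$. By Lemma \ref{derand}, each of its equilibria projects to an equilibrium of $\mathcal{M}$. In such an equilibrium $Z$ never occurs, so no bets are made. Thus $\mathcal{M}^\delta$ weakly implements $f$.

Suppose that $B$ is deterministic. Then so is $\mathcal{M}^\delta$. Attach arbitrary plans to $m^*$. A deviation that stays outside $Z$ is unprofitable, as in $\mathcal{M}$. A steward who deviates into $Z$ can choose $\omega$ and win every bet. But by Step 4, no $\omega$ selects a proposal that he prefers to $f(\theta)$. The bets earn him at most $\chi$, and by (\ref{slack}) he pays at least $2\chi$. We therefore have a pure equilibrium, which proves part (b).

For a general $B$, the only lotteries left in $\mathcal{M}^\delta$ are those named by challengers. For $j=1,\dots,I$ in turn, let fresh bits resolve the lottery whenever the selected allocation is the test named by $j$. These bits are irrelevant unless $j$ challenges. Apply Lemma \ref{derand} to $j$ and any other agent, with $\delta=\chi$ and with $Z$ replaced by the set of their message pairs in which $j$ challenges. The final mechanism is deterministic, and each of its equilibria projects to an equilibrium of $\mathcal{M}$. Nobody challenges there, so again no bets are made. This proves part (c).

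We have used Lemma \ref{derand} at most $I+1$ times, each time with $\delta=\chi<\gamma$. By (\ref{budget}), all transfers are bounded by $\bar\tau$. \qed

\subsection{Why Some Transfers Are Needed}\label{jackson}

\begin{example}[Jackson, 1992, Example 4]
There are two agents and two states, and $A=\{a,b,c,d\}$. Agent 1 has the ranking $a\succ b\succ c\sim d$ at both states. Agent 2 has $a\succ b\succ d\succ c$ at $\theta$ and $b\succ a\succ c\sim d$ at $\theta'$. Let $f(\theta)=a$ and $f(\theta')=c$.
\end{example}

Jackson shows that any finite deterministic mechanism without transfers which implements $f$ in pure strategies has, at $\theta'$, a mixed equilibrium that selects $a$ or $b$ with positive probability. Yet $f$ is almost monotonic, with witnesses $(2,b)$ and $(2,d)$, and $c$ gives the intersection property. By Theorem \ref{main}, any positive bound on transfers suffices. Thus ``arbitrarily small'' cannot be improved to ``zero.''

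The example also shows that iterated strict dominance, the method of Abreu and Matsushima (1992), could not prove the theorem. Take a deterministic mechanism whose transfers are less than half of each agent's utility gap between $\{a,b\}$ and $\{c,d\}$ at $\theta'$. Start from a profile that yields $a$, and let the agents take turns playing a fixed selection of best replies at $\theta'$. The outcome never leaves $\{a,b\}$, and the process eventually cycles. Every message on the cycle survives iterated strict dominance.

\section{Extensions}\label{ext}

The proofs for this section are in Appendices \ref{appsize} and \ref{appord}.

\subsection{The Exact Size of Transfers}

When the conditions of Theorem \ref{main} fail, we can say how large the transfers must be. With $\tilde w$ and $w$ as in (\ref{gain}), let
\[
\mu(f)=\max_{(\tilde\theta,\theta):\,f(\tilde\theta)\neq f(\theta)}\ \ \min_{(i,a):\,\tilde w<w}\ \max\{0,\tilde w,-w\},
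\]
where an empty minimum is $\infty$ and an empty maximum is $0$. For $Y=A$ or $Y=\Delta(A)$, let $\nu(f,Y)=0$ if $I\geq3$. If $I=2$, let
\[
\nu(f,Y)=\max_{\theta,\theta'}\ \min_{\ell\in Y}\ \max\{0,\ v_1(\ell,\theta)-v_1(f(\theta),\theta),\ v_2(\ell,\theta')-v_2(f(\theta'),\theta')\}.
\]
These numbers measure, in money, the failure of almost monotonicity and of the intersection property.

\begin{theorem}\label{size}
Let $f:\Theta\to A$ and $\tau^*=\max\{\mu(f),\nu(f,A)\}$. If $\bar\tau>\tau^*$, some finite deterministic mechanism with transfers bounded by $\bar\tau$ implements $f$. If $\bar\tau<\tau^*$, none does.
\end{theorem}

\begin{example}\label{gap}
There are three agents, two states, and four alternatives $a_0,\dots,a_3$. Only agent 1's utilities vary. They are $(0,2,3,6)$ at $\theta$ and $(0,1,4,6)$ at $\theta'$. Let $f(\theta)=a_1$ and $f(\theta')=a_2$.
\end{example}

Here $B_1(\theta)=\{\frac23a_0+\frac13a_3\}$ and $B_1(\theta')=\{\frac13a_0+\frac23a_3\}$ form a system of tests without payments. This is the hypothesis of Theorem 3 in CKSX, so with lotteries arbitrarily small transfers suffice. But $\mu(f)=1$. Every deterministic mechanism that implements $f$ must therefore use a transfer of absolute value at least 1.

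\subsection{Implementation without Pure Equilibria}

In Example \ref{gap}, a deviation from a pure equilibrium of a deterministic mechanism cannot produce the lotteries that distinguish the two states. This is the only advantage that lotteries confer.

\begin{theorem}\label{weak}
Let $f:\Theta\to A$. If $f$ is not Maskin monotonic on $X$, no finite mechanism weakly implements it. If it is, the infimum of the feasible bounds on transfers equals $\nu(f,\Delta(A))$ for each of the following:
\begin{enumerate}
\item[(a)] implementation by a finite mechanism with lotteries;
\item[(b)] weak implementation by a finite mechanism with lotteries;
\item[(c)] weak implementation by a finite deterministic mechanism.
\end{enumerate}
\end{theorem}

With three or more agents, this infimum is zero. Thus every SCF $f:\Theta\to A$ that CKSX implement with lotteries and unrestricted transfers is then weakly implementable with no lotteries and arbitrarily small transfers. The agents may mix in equilibrium, but every realized message profile yields $f(\theta)$ and no transfers.

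\subsection{Ordinal Information}

The conditions of Theorem \ref{main} are ordinal, whereas our mechanism uses the cardinal utilities. Coarse information about them is enough. Let states now be distinct profiles of rankings of $A$, with ties allowed, and fix $\underline v\in(0,1]$. Call a cardinal representation \emph{admissible} if it takes values in $[0,1]$ and the utilities of any two alternatives that are not indifferent differ by at least $\underline v$.

\begin{proposition}\label{ordinal}
Suppose that $f$ is almost monotonic and, if $I=2$, has the intersection property. For every $\bar\tau>0$, there is one finite deterministic mechanism with transfers bounded by $\bar\tau$ that implements $f$ under every admissible representation.
\end{proposition}

\section{Concluding Remarks}\label{conc}

Lotteries play two roles in CKSX. They scale down the stakes so that small fines can remove unwanted equilibria, and they serve as test allocations. An arbitrarily small bet lets the agents take over the first role completely. They can take over the second as well, unless a pure equilibrium is required.

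Our mechanisms are large, and their transfers need not balance off the equilibrium. Like a modulo game, the coin has no pure equilibrium. The proof, however, identifies and uses its mixed equilibria, so Jackson's objection that such equilibria are ignored does not apply. The proof also uses the independence of the agents' strategies and their complete information about the stakes. We leave open the cases of incomplete information and of social choice correspondences.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{coin}}\label{appcoin}

Listed for $s=0,1,2,3$, the payoffs are
\begin{align*}
\phi_1&=(D_1-\delta,\ D_1+\delta,\ -D_1+\delta,\ -D_1-\delta),\\
\phi_2&=(D_2+\delta,\ D_2-\delta,\ -D_2-\delta,\ -D_2+\delta).
\end{align*}
Each $\phi_i$ is nonzero and satisfies $\phi_i(s+2)=-\phi_i(s)$. The maximizers of $\phi_1$ lie in $\{1,2\}$ and those of $\phi_2$ lie in $\{0,3\}$. In particular, no sum maximizes both.

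Call a mixed action $p$ \emph{balanced} if $p(0)=p(2)$ and $p(1)=p(3)$. If either agent's action is balanced, then $s$ and $s+2$ are equally likely, so $\mathbb{E}[H]=\mathbb{E}[K]=0$. Suppose, then, that neither action is balanced in some equilibrium.

Let $p$ be the action of agent $i$'s opponent, and put $z_0=p(0)-p(2)$ and $z_1=p(1)-p(3)$. Agent $i$'s payoff from the number $c$ is $W(c)=z_0\phi_i(c)+z_1\phi_i(c+1)$. We have $W(c+2)=-W(c)$ and
\[
W(0)^2+W(1)^2=(z_0^2+z_1^2)\big(\phi_i(0)^2+\phi_i(1)^2\big)>0 .
\]
So his equilibrium payoff is positive, and $c$ and $c+2$ are never both best replies. Each agent therefore plays one number or mixes between two consecutive numbers.

\emph{Case 1: neither agent mixes.} The realized sum must then maximize both $\phi_1$ and $\phi_2$, which is impossible.

\emph{Case 2: both agents mix.} Let the supports be $\{c_1,c_1+1\}$ and $\{c_2,c_2+1\}$, and put $s=c_1+c_2+1$. Fix agent $i$. Let $V>0$ be his payoff, and let $z\in(0,1)$ be the probability that his opponent $j$ plays $c_j$. Since $\phi_i(s-1)=-\phi_i(s+1)$, his indifference gives
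\[
(1-z)\phi_i(s)-z\phi_i(s+1)=V=z\phi_i(s)+(1-z)\phi_i(s+1).
\]
Solving, we obtain
\[
\phi_i(s)=\frac{V}{z^2+(1-z)^2}>0,\qquad\phi_i(s+1)=(1-2z)\phi_i(s).
\]
Hence $s$ maximizes $\phi_i$. This holds for both agents, which is impossible.

\emph{Case 3: exactly one agent mixes.} Suppose that it is agent 1. Both realized sums maximize $\phi_1$, so they are 1 and 2, each with positive probability. If agent 2 lowers his number by one, he gains $2\delta$ at sum 1 and $2D_2$ at sum 2. If he raises it by one, he gains $-2D_2$ and $2\delta$, respectively. One of these deviations is strictly profitable.

If agent 2 is the one who mixes, the realized sums are 3 and 0. Agent 1 gains $2D_1$ and $2\delta$, respectively, by raising his number, and $2\delta$ and $-2D_1$ by lowering it. Again one deviation is strictly profitable. \qed

\subsection{Proof of Lemma \ref{derand}}\label{appderand}

Suppose that agent 1 or agent 2 chooses his numbers independently and uniformly at some history and all its continuations. Then, whatever the other's plan, the subsequent sums are independent and uniform. So the subsequent bits are independent and fair, and the subsequent bets have mean zero. We call this \emph{uniform play}. It follows that any equilibrium of $\mathcal{M}$, with uniform play by both agents throughout, is an equilibrium of $\mathcal{M}^\delta$.

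Conversely, let $\hat\sigma$ be an equilibrium of $\mathcal{M}^\delta$ with projection $\sigma$. We claim that, conditional on any history $h$ reached with positive probability, the remaining bits are independent and fair, and the remaining bets have mean zero.

For $i\in\{1,2\}$ and any history $h$, define $V_i(h)$ as agent $i$'s expected payoff under the following conditions. The messages $(m_1,m_2)$ and the past bits and bets are those in $h$, the agents $j\geq3$ play $\sigma_j$, the remaining bits are independent and fair, and there are no further bets. Uniform play from $h$ onwards gives him exactly $V_i(h)$, even if $h$ is off the equilibrium path.

We prove the claim by backward induction on the length of $h$. It is trivial for length $n$. Let $h$ be shorter and reached with positive probability. The event that $h$ is reached is the intersection of an event about agent 1's message and plan with an event about agent 2's. Conditional on it, their next numbers $c_1$ and $c_2$ are therefore independent, and the other agents' messages keep their distribution. By the induction hypothesis, agent $i$'s conditional payoff is $\mathbb{E}[V_i(h,c_1,c_2)]$.

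Agent $i$ can change his plans at $h$ and its continuations only, so as to name any fixed number at $h$ and then play uniformly. This changes neither the event that $h$ is reached nor his payoff outside that event. Hence the conditional distributions of $c_1$ and $c_2$ form a Nash equilibrium of the $4\times4$ game with payoffs $V_i(h,c_1,c_2)$. With $s=c_1+c_2$, these payoffs have the form
\[
V_1(h)+D_1H(s)+\tfrac{\delta}{n}K(s),\qquad V_2(h)+D_2H(s)-\tfrac{\delta}{n}K(s)
\]
for some real $D_1$ and $D_2$. By Lemma \ref{coin}, the next bit is fair and the next bet has mean zero. Together with the induction hypothesis, this proves the claim for $h$.

Apply the claim to histories of length zero. Given any pair $(m_1,m_2)\in Z$ of positive probability, $\omega$ is uniform and the bets have mean zero. So $\hat\sigma$ and $\sigma$ yield the same distribution over alternatives and the same expected transfers.

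It remains to show that $\sigma$ is an equilibrium. Agent 1 or 2 can obtain the payoff of any deviation in $\mathcal{M}$ by combining it with uniform play. An agent $j\geq3$ can obtain the payoff of any deviation in $\mathcal{M}$ by making the same deviation, because histories do not record his message and so the joint distribution of $(m_1,m_2,\omega)$ is unaffected. As $\hat\sigma$ is an equilibrium, none of these deviations is profitable. \qed

\subsection{Proofs of Theorems \ref{size} and \ref{weak}}\label{appsize}

For Theorem \ref{size}, Lemma \ref{nec} and Proposition \ref{suff}(b) reduce the claim to showing that $\tau^*$ is the infimum of the sizes of deterministic systems of tests. The interval (\ref{interval}) is nonempty exactly when $\tilde w<w$, and the infimum of $|\pi_i|$ on it is then $\max\{0,\tilde w,-w\}$. Minimizing over witnesses and maximizing over pairs of states gives $\mu(f)$. In the same way, the smallest payments that satisfy (\ref{cross}) give $\nu(f,A)$. Each instance of (B2) or (B3) can be met by a separate test, so the infimum is the larger of the two numbers.

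For Theorem \ref{weak}, suppose that a mechanism with transfers bounded by $\bar\tau$ weakly implements $f$. Lemma \ref{nec} gives a system of size at most $\bar\tau$. Conditions (B1) and (B2) imply Maskin monotonicity on $X$. Conditions (B1) and (B3) imply $\nu(f,\Delta(A))\leq\bar\tau$.

Conversely, let $f$ be Maskin monotonic on $X$, and let $\bar\tau>\nu(f,\Delta(A))$. For each pair with $f(\tilde\theta)\neq f(\theta)$, take a witness $(i,a)$. Put into $B_i(\tilde\theta)$ the test that selects $a$ with probability $2^{-n}$ and $f(\tilde\theta)$ otherwise, and pays $-2^{-n}\tilde w$ to agent $i$. His gain from it over $f(\tilde\theta)$ is zero at $\tilde\theta$ and $2^{-n}(w-\tilde w)>0$ at $\theta$. If $I=2$, also put into $B_1(\theta)$ and $B_2(\theta')$, for each $(\theta,\theta')$, a minimizing lottery from the definition of $\nu(f,\Delta(A))$, with a charge of $\nu(f,\Delta(A))$ to each agent. For large $n$, this is a system of tests of size less than $\bar\tau$. Parts (a) and (c) of Proposition \ref{suff} complete the proof. \qed

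\subsection{Proof of Proposition \ref{ordinal}}\label{appord}

Let types be rankings. Sections \ref{mech} and \ref{proofsec} use the utilities only through (B1)--(B3), inequality (\ref{dict}), and the bounds $\eta$ and $\rho$. The construction in Lemma \ref{derand} does not use them at all. It suffices to provide these ingredients uniformly over admissible representations.

Let $\gamma=\bar\tau/(2I+4)$ and fix an award $\zeta\in(0,\min\{\underline v,\gamma\})$. For each pair with $f(\tilde\theta)\neq f(\theta)$, take $(i,a)$ from almost monotonicity. Put $a$ into $B_i(\tilde\theta)$, with a payment of $\zeta$ to agent $i$ if he ranks $a$ strictly below $f(\tilde\theta)$ at $\tilde\theta$, and with no payment otherwise. If $I=2$, add the alternatives from the intersection property, without payments. Under every admissible representation, (B1)--(B3) hold and every positive gain from a test is at least $\zeta$. Inequality (\ref{budget}) also holds.

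Redefine $y(t)$ as follows. For each agent $i$ and each ordered pair $(a,b)$ of distinct alternatives, set aside probability $2^{-L}$. If $t_i$ ranks $a$ strictly above $b$, assign this probability to $a$. Otherwise assign it to $b$ and pay agent $i$ the amount $2^{-L}\zeta$. Take $L$ so large that these probabilities sum to at most one, and assign the rest to $a_0$. Each agent is paid at most $\zeta<\gamma$. Since $0<\zeta<\underline v$, the truthful answer is strictly better for each ordered pair. Distinct rankings answer differently for some pair, so (\ref{dict}) holds.

All allocations used give utilities in $[0,2]$. We can therefore take $\eta=3$ and $\rho=\zeta$. \qed

\end{document}
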